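\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\om{\bar{\omega}}
\def\eps{\varepsilon}
\def\bi{\mathbf{i}}
\def\bk{\mathbf{k}}
\def\ba{\mathbf{a}}

\begin{document}

\title{Sharp dimension dependence in the Besov analysis\\ of axis-parallel Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper we determine how the dimension $n$ of the feature space enters the Besov analysis of Random Forest wavelets of Elisha and Dekel \cite{FSA}. We consider real-valued functions on $[0,1]^n$, volume-balanced trees with axis-parallel cuts and least squares polynomials of order $r$, with errors measured in $L_p$, $1<p<\infty$. We show that the best constant with which the Besov semi-norm of index $\alpha$, defined by the classical modulus of smoothness, controls the wavelet sparsity has exact order $n^{\kappa/2}$, where $\kappa=\max(r-\lceil\alpha\rceil,0)$. The same factor suffices in the Jackson estimate, and it is necessary there when $\alpha$ is not an integer. In particular, the equivalence of smoothness and sparsity is dimension-free exactly when $\alpha>r-1$. For $r=1$, a single oblique cut destroys this property. We also find the order of the $L_\tau$ Whitney constant of the cube for every fixed $r$. It is $(n/\log n)^{r/\tau}$ for $1<\tau<2$ and $n^{r/2}$ for $2\le\tau<\infty$.
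\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{his} work begins with a difficulty that Elisha and Dekel met in their analysis of representation layers \cite{FSA}. They assign a Besov smoothness index to each layer of a network, by measuring the sparsity of the wavelet decomposition of a Random Forest (RF). Layers have very different dimensions, while the constants in the theorems that tie sparsity to smoothness depend on the dimension. In \cite{FSA} this is handled by two concessions: the local polynomials are restricted to constants (order $r=1$), and the classical modulus of smoothness is replaced by the deviation from the mean.

We ask how much of this is necessary. We keep the classical modulus, allow any order $r$, and use cuts parallel to the axes, as in the experiments of \cite{FSA}. The setting is that of real-valued functions, volume-balanced trees, least squares polynomials and $1<p<\infty$. Theorems \ref{main} and \ref{lower} show that the exact cost of passing from smoothness of index $\alpha$ to sparsity is
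\[
n^{\kappa/2},\qquad \kappa:=\max(r-\lceil\alpha\rceil,0).
\]
Thus for $r=1$ there is no need to change the modulus. For $r\ge2$ and $\alpha\le r-1$ no dimension-free equivalence exists, and the cost drops by a factor $\sqrt n$ each time $\alpha$ passes one of the integers $1,\dots,r-1$.

A small example shows the mechanism. Let $r=2$, let $g=n^{-1/2}\sum_{i\ge2}(x_i-\frac12)$ and let $f=x_1g$. The distance of $f$ from the affine functions is of order $1$. A shift $h$ keeps a substantial part of the cube inside the cube only if $\|h\|_1=O(1)$, and such a shift changes $g$ by $O(n^{-1/2})$. So the second order modulus of $f$ is only $O(n^{-1/2})$. If the tree keeps bisecting $x_1$, both quantities are halved in each generation. For $\alpha<1$ the Besov sums converge, and the discrepancy $\sqrt n$ survives. For $\alpha>1$ they diverge, and the example is useless. Most of our effort goes into showing that no other function or tree does better than examples of this kind.

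We also study the corresponding question on a single box, namely the constant in Whitney's inequality. Theorem \ref{whitney} gives its exact order in $n$, for every $r$ and in every $L_\tau$ with $1<\tau<\infty$. It is always at least of order $n^{r/2}$, so the estimate for trees cannot be obtained by applying Whitney's inequality at each node.

The equivalence of smoothness and sparsity and the Jackson estimate, with constants that depend on $n$ in an unspecified way, come from \cite{KP}, \cite{DL}, \cite{ED}. They also underlie the later work \cite{BD}. The multivariate Whitney inequality is due to Brudnyi \cite{Br}; see \cite{DL2}, \cite{DaP} for exponents below one and further references. Brudnyi and Kalton \cite{BK} studied its dependence on $n$ in the uniform norm. There the constant of the cube is bounded for $r=2$ and is $O(\log^2n)$ for $r=3$, in contrast with what we find in integral norms.

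The logarithm in Theorem \ref{whitney} is a relative of the one in the Kahn--Kalai--Linial theorem \cite{KKL}. The closest results are the higher order influence inequalities of Przyby{\l}owski \cite{Pr} and of Han and Li \cite{HL}. They treat Boolean or bounded functions on the discrete cube (and, in \cite{HL}, on Gaussian space), and they estimate an $L_2$ Fourier weight. We need an $L_\tau$ estimate for unbounded functions on the solid cube, in terms of translations. We borrow the semigroup approach of \cite{CL}, \cite{CE}, \cite{Pr} and the use of binary digits from \cite{BKKKL}. Our extremal polynomial adapts the `hypertribes' of \cite{Pr}, which are credited there to Keevash.

Section \ref{sec:wav} recalls the wavelet decomposition. Section \ref{sec:theory} contains the upper bounds for trees and Section \ref{sec:box} treats a single box. The lower bounds are constructed in Section \ref{sec:ex}, and Section \ref{sec:conc} lists what remains open. The longest part of the proof of Theorem \ref{whitney} is given in the Appendix.

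\section{Wavelet decomposition of axis-parallel trees}\label{sec:wav}

Let $\Omega_0=[0,1]^n$, let $1<p<\infty$, and let $f\in L_p(\Omega_0)$ be real-valued. We fix $r\ge1$ and $\alpha>0$ and put $1/\tau=\alpha+1/p$. We use the normalized norms
\[
\|g\|_{u,\Omega}:=\Big(\frac1{|\Omega|}\int_\Omega|g|^u\Big)^{1/u},
\]
and we omit $\Omega$ from all notation when it is the unit cube.

A \emph{tree} $\T$ is obtained by cutting $\Omega_0$ with a hyperplane into two children and repeating this at every node. As in \cite{FSA}, all trees are volume-balanced: for a fixed $\rho\in[\frac12,1)$,
\begin{equation}\label{bal}
(1-\rho)|\Omega|\le|\Omega'|\le\rho|\Omega|\qquad\text{whenever $\Omega'$ is a child of $\Omega$}.
\end{equation}
The tree is \emph{axis-parallel} if every cut has the form $x_i=\text{const}$. We write $\D_k(\Omega)$ for the set of descendants $k$ generations below $\Omega$. For a given $k$, a node lies in at most one set $\D_k(\Omega)$.

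Let $\Pi_{r-1}$ be the space of polynomials of total degree less than $r$, and let $Q_\Omega\in\Pi_{r-1}$ be the least squares polynomial of $f$ on $\Omega$, that is, its orthogonal projection. For $p=2$ this is the choice of \cite{FSA}, and for $r=1$ it is the mean. The geometric wavelet of a child $\Omega'$ of $\Omega$ and the $\tau$-sparsity of $f$ are
\[
\psi_{\Omega'}:=\mathbf 1_{\Omega'}(Q_{\Omega'}-Q_\Omega),\qquad
N_\tau(f,\T):=\Big(\sum_{\Omega\ne\Omega_0}\|\psi_\Omega\|_p^\tau\Big)^{1/\tau}.
\]
The approximant $f_M$ is the sum of $Q_{\Omega_0}$ and the $M$ wavelets of largest $L_p$ norm, and $\sigma_M(f):=\|f-f_M\|_p$.

The positive constants $c,C$, and those implicit in $\sim$, may depend on $r,p,\alpha,\rho$ and on the exponents and degrees at hand. They never depend on $n$, $f$, $\T$ or $M$. Any further dependence is shown by a subscript.

\section{Geometric function space theory in high dimension}\label{sec:theory}

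Let $\Delta_hf(x)=f(x+h)-f(x)$. On a convex domain $\Omega$, an iterated difference is set to zero unless all the points it involves lie in $\Omega$. We write
\[
\om_r(f,\Omega)_u:=\sup_{h\in\R^n}\|\Delta_h^rf\|_{u,\Omega},\qquad
E_r(f,\Omega)_u:=\inf_{P\in\Pi_{r-1}}\|f-P\|_{u,\Omega}.
\]
The classical modulus of smoothness is $\omega_r(f,\Omega)_u=|\Omega|^{1/u}\,\om_r(f,\Omega)_u$.

\begin{defin}[\cite{FSA}, Definition 3.1]
The semi-norm of the space $\B=\B^{\alpha,r}_\tau(\T)$ is given by
\[
|f|_\B^\tau:=\sum_{\Omega\in\T}\big(|\Omega|^{-\alpha}\omega_r(f,\Omega)_\tau\big)^\tau
=\sum_{\Omega\in\T}\big(|\Omega|^{1/p}\,\om_r(f,\Omega)_\tau\big)^\tau .
\]
\end{defin}

\begin{thm}\label{main}
Let $1<p<\infty$, $\alpha>0$, $r\ge1$ and $\kappa=\max(r-\lceil\alpha\rceil,0)$. If $\T$ is an axis-parallel tree satisfying \eqref{bal} and $|f|_\B<\infty$, then
\begin{gather}
c\,|f|_\B\le N_\tau(f,\T)\le Cn^{\kappa/2}|f|_\B,\label{equiv}\\
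\sigma_M(f)\le Cn^{\kappa/2}M^{-\alpha}|f|_\B,\qquad M\ge1.\label{jack}
\end{gather}
\end{thm}

The sparsity and the semi-norm of a forest are defined in \cite{FSA} by the same $\ell_\tau$ sum over its trees, so \eqref{equiv} holds for forests as well. Sharpness is shown in Theorem \ref{lower}.

\subsection{Polynomials and differences}

The facts below are stated on the unit cube and pass to boxes by scaling. Let $\ell_j$ be the orthonormal Legendre polynomials of $[0,1]$, let $\ell_\gamma(x)=\prod_i\ell_{\gamma_i}(x_i)$ and let $\hat f(\gamma)=\int f\ell_\gamma$. We write $\nabla^jP=(\partial^\beta P)_{|\beta|=j}$, with the Euclidean norm.

\begin{lemma}\label{poly}
Let $P$ be a polynomial of degree at most $d$.
\begin{enumerate}
\item[(a)] $\|P\|_u\sim\|P\|_v$ for $0<u,v<\infty$, also if $P$ takes values in a Euclidean space. The orthogonal projection onto any subspace of $\Pi_d$ has norm at most $C$ on $L_u$, $1<u<\infty$.
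\item[(b)] $\|\nabla^jP\|_2\sim E_j(P)_2$ for $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The equivalence in (a) is the dimension-free inequality of Carbery and Wright \cite{CW}, applied to $|P|^2$. It bounds the projection for $u\ge2$, and duality gives $u<2$.

For (b), a univariate $q\in\Pi_d$ satisfies $\|q^{(i)}\|_2^2\sim\sum_{l\ge i}\hat q(l)^2$, since the two quadratic forms have the same kernel. Applying this in each of the at most $j$ variables of $\beta$ gives $\|\partial^\beta P\|_2^2\sim\sum_{\gamma\ge\beta}\hat P(\gamma)^2$. In the sum over $|\beta|=j$, each $\gamma$ with $j\le|\gamma|\le d$ is counted between $1$ and $2^d$ times.
\end{IEEEproof}

We shall use Whitney's inequality in a fixed dimension $d$, in its usual and its integrated form \cite{Br}, \cite{DP}, \cite{DS}, \cite{DL2}. For $g$ on $[0,1]^d$,
\begin{equation}\label{W}
E_r(g)_u\le C_d\,\om_r(g)_u\quad(0<u<\infty),\qquad
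E_r(g)_u^u\le C_d\int_{[-1,1]^d}\|\Delta_h^rg\|_u^u\,dh\quad(1\le u<\infty).
\end{equation}
The next lemma is a form of Kemperman's reduction of mixed differences to pure ones, which does not leave the domain.

\begin{lemma}\label{mixed}
For $0<u<\infty$ and $h_1,\dots,h_r\in\R^n$, we have $\|\Delta_{h_1}\cdots\Delta_{h_r}f\|_u\le C\om_r(f)_u$.
\end{lemma}
\begin{IEEEproof}
Let $N=r^2$. Suppose that a function $g$ on $\{0,\dots,N\}^r$ is annihilated by all the differences $\Delta_v^r$ that fit in this grid. The coordinate directions show that $g$ is a polynomial of degree less than $r$ in each variable. For $v\in\{0,\dots,r-1\}^r$, the polynomial $\Delta^r_vg$ vanishes on $\{0,\dots,r-1\}^r$, hence identically. Therefore each homogeneous component of $g$ of degree at least $r$ vanishes at all these $v$, and so is zero. Thus $g\in\Pi_{r-1}$.

By linear algebra, the functional $g\mapsto\Delta_{Ne_1}\cdots\Delta_{Ne_r}g(0)$ is a fixed linear combination of the functionals $\Delta_v^rg(z)$ that fit in the grid. Apply this identity to $g(z)=f(x+N^{-1}\sum_jz_jh_j)$ and integrate over $x$.
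\end{IEEEproof}

For a multi-index $\gamma$ and a box $\Omega$ we define the mixed modulus
\[
\mu_\gamma(f,\Omega)_u:=\sup_{t\in\R^n}\Big\|\prod_i\Delta_{t_ie_i}^{\gamma_i}f\Big\|_{u,\Omega},
\qquad\text{so that }\mu_0(f,\Omega)_u=\|f\|_{u,\Omega}.
\]
By Lemma \ref{mixed},
\begin{equation}\label{mu}
\mu_\gamma(f,\Omega)_u\le C\om_r(f,\Omega)_u,\qquad r\le|\gamma|\le2r .
\end{equation}
In one variable, \eqref{W} gives $|\hat g(j)|\le CE_j(g)_1\le C\int_{-1}^1\|\Delta_t^jg\|_1dt$ for $j\ge1$. We apply this successively in the variables that occur in $\gamma$. Writing $f_{\gamma'}(x_1)=\int f(x_1,y)\ell_{\gamma'}(y)\,dy$, we obtain, for multi-indices of order at most $2r$,
\begin{equation}\label{coef}
|\hat f(\gamma)|\le C\mu_\gamma(f)_1,\qquad E_j(f_{\gamma'})_1\le C\mu_{(j,\gamma')}(f)_1 .
\end{equation}

\subsection{Sums over a tree}

In the rest of this section $\T$ is axis-parallel. Put
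\[
H(g,\Omega)_u:=\Big(\sum_{|\gamma|\le2r}\mu_\gamma(g,\Omega)_u^2\Big)^{1/2}.
\]
This sum has about $n^{2r}$ terms. The point of the second part of the next lemma is that no power of $n$ appears.

\begin{lemma}\label{tail}
Let $\max(1,\tau)<u<p$. For $\Omega\ne\Omega_0$ let $\phi_\Omega=\mathbf 1_\Omega P_\Omega$ with $P_\Omega\in\Pi_{r-1}$, and assume that $\sum\|\phi_\Omega\|_p^\tau<\infty$. Let $g_\Omega=\sum_{k\ge1}\sum_{\Omega'\in\D_k(\Omega)}\phi_{\Omega'}$. Then
\[
\sum_\Omega\big(|\Omega|^{1/p}\|g_\Omega\|_{u,\Omega}\big)^\tau\le C\sum_{\Omega\ne\Omega_0}\|\phi_\Omega\|_p^\tau .
\]
If $\tau\le1$, the same holds with $H(g_\Omega,\Omega)_u$ in place of $\|g_\Omega\|_{u,\Omega}$.
\end{lemma}
\begin{IEEEproof}
Let $a=1/u-1/p>0$, $\Omega'\in\D_k(\Omega)$ and $\lambda=|\Omega'|/|\Omega|\le\rho^k$. By H\"older's inequality, $|\Omega|^{1/p}\|\phi_{\Omega'}\|_{u,\Omega}\le\lambda^a\|\phi_{\Omega'}\|_p$. The nodes of one generation are disjoint and $\tau<u$, so
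\[
|\Omega|^{1/p}\|g_\Omega\|_{u,\Omega}\le\sum_{k\ge1}\rho^{ka}\Big(\sum_{\Omega'\in\D_k(\Omega)}\|\phi_{\Omega'}\|_p^\tau\Big)^{1/\tau}.
\]
The $\tau$-th power of the right side is at most $C\sum_k\rho^{ka\min(\tau,1)}\sum_{\D_k(\Omega)}\|\phi_{\Omega'}\|_p^\tau$. Summing over $\Omega$ gives the first claim.

For the second, scale $\Omega$ to the unit cube. At most $k$ coordinates are cut on the path from $\Omega$ to $\Omega'$. Write $\gamma=\gamma'+\gamma''$, with $\gamma'$ supported on these coordinates and $\gamma''$ on the others. In the latter directions $\phi_{\Omega'}$ is a polynomial across the whole cube. We bound the differences of $\gamma'$ by the triangle inequality and write those of $\gamma''$ as integrals of derivatives. This gives
\[
\mu_\gamma(\phi_{\Omega'},\Omega)_u\le2^{2r}\lambda^{1/u}\|\partial^{\gamma''}P_{\Omega'}\|_{u,\Omega'} .
\]
There are at most $(k+1)^{2r}$ choices of $\gamma'$. Scaling $\Omega'$ to the unit cube does not affect $\partial^{\gamma''}$, so Lemma \ref{poly} gives $\sum_{\gamma''}\|\partial^{\gamma''}P_{\Omega'}\|_{u,\Omega'}^2\le C\|P_{\Omega'}\|_{p,\Omega'}^2$. In the original scale we have shown that
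\[
|\Omega|^{1/p}H(\phi_{\Omega'},\Omega)_u\le Ck^r\rho^{ka}\|\phi_{\Omega'}\|_p .
\]
Since $H^\tau$ is subadditive for $\tau\le1$, it remains to sum over $\Omega'$ and $\Omega$.
\end{IEEEproof}

Fix $q$ with $\max(1,\tau)<q<p$, and put $\eps(\Omega):=|\Omega|^{1/p}\|f-Q_\Omega\|_{q,\Omega}$.

\begin{lemma}\label{finite}
If $|f|_\B<\infty$, then $f-Q_\Omega=\sum_{\Omega'\subsetneq\Omega}\psi_{\Omega'}$ on every node $\Omega$, and
\[
\sum_\Omega\eps(\Omega)^\tau\sim N_\tau(f,\T)^\tau<\infty .
\]
\end{lemma}
\begin{IEEEproof}
Let $R_\Omega\in\Pi_{r-1}$ be a best $L_\tau(\Omega)$ approximation of $f$, and let $\phi_{\Omega'}=\mathbf 1_{\Omega'}(R_{\Omega'}-R_\Omega)$ for a child $\Omega'$ of $\Omega$. By \eqref{W}, \eqref{bal} and Lemma \ref{poly}(a), $\sum\|\phi_\Omega\|_p^\tau\le C_n|f|_\B^\tau$. Moreover, the sum of $\int_\Omega|f-R_\Omega|^\tau$ over generation $k$ is at most $C_n\rho^{k\alpha\tau}|f|^\tau_\B$. Hence $f-R_\Omega=g_\Omega$ on $\Omega$. Lemma \ref{tail} and the boundedness of the projections give $\sum\eps(\Omega)^\tau<\infty$.

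On $\Omega'$, the wavelet $\psi_{\Omega'}$ is the projection of $f-Q_\Omega$, so $\|\psi_{\Omega'}\|_p\le C\eps(\Omega)$. This is one direction of the equivalence. Next, the sum of $\int_\Omega|f-Q_\Omega|^q=|\Omega|^{1-q/p}\eps(\Omega)^q$ over generation $k$ tends to zero, which proves the expansion. Lemma \ref{tail}, applied to the wavelets, gives the other direction.
\end{IEEEproof}

The main step compares a node with its descendants $k$ generations below. Given $k$ and $\Omega$, let $\K$ be the set of coordinates that are cut in forming $\D_k(\Omega)$, so that $|\K|<2^k$. Let $\Gamma(\Omega)$ consist of all $\gamma$ with $r\le|\gamma|\le2r$ and $\sum_{i\notin\K}\gamma_i\le\kappa$, and put
\[
G_u(\Omega):=|\Omega|^{1/p}\Big(\om_r(f,\Omega)_u^2+\sum_{\gamma\in\Gamma(\Omega)}\mu_\gamma(f,\Omega)_u^2\Big)^{1/2}.
\]
Since $\#\Gamma(\Omega)\le C_kn^\kappa$, estimate \eqref{mu} gives
\begin{equation}\label{Gtau}
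\sum_\Omega G_\tau(\Omega)^\tau\le C_k\big(n^{\kappa/2}|f|_\B\big)^\tau .
\end{equation}

\begin{lemma}\label{local}
Let $\tau<1$ and $\delta=\min(1/q-1/p,\ \alpha+1-\lceil\alpha\rceil)>0$. Then, with $C$ independent of $k$,
\[
\eps(\Omega)^\tau\le C_kG_q(\Omega)^\tau+C\rho^{k\delta\tau}\sum_{\Omega'\in\D_k(\Omega)}\eps(\Omega')^\tau .
\]
\end{lemma}
\begin{IEEEproof}
Scale $\Omega$ to the unit cube. Write $x$ for the variables in $\K$ and $y$ for the others. Each $\Omega'\in\D_k(\Omega)$ is the product of a box in $x$ and the full cube in $y$. Its volume $\lambda=\lambda(\Omega')$ lies in $[(1-\rho)^k,\rho^k]$, and each of its sides is at least $\lambda$. Put $s=\sum_{\Omega'}\mathbf 1_{\Omega'}Q_{\Omega'}$.

Let $X_j$ be the orthogonal projection, in $x$, onto $\Pi_{j-1}$. Let $Y_m$ be the orthogonal projection, in $y$, onto the span of the $\ell_\gamma(y)$ with $|\gamma|=m$, and let $Y=\sum_{m<r}Y_m$. By Lemma \ref{poly}(a) these operators have norm at most $C$ on $L_q$, and the $Y_m$ also on each $L_q(\Omega')$. Since $Q_\Omega=\sum_{m<r}X_{r-m}Y_mf$ and $Ys=s$,
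\begin{equation}\label{split}
f-Q_\Omega=(I-Y)(f-s)+Y(f-X_rf)+\sum_{m=1}^{r-1}(X_r-X_{r-m})Y_mf .
\end{equation}
The first term is controlled by
\[
\|f-s\|_q^\tau\le\sum_{\Omega'}\lambda^{(1/q-1/p)\tau}\eps(\Omega')^\tau .
\]
For the second, we apply the integrated form of \eqref{W} in $x$ and then integrate over $y$:
\begin{equation}\label{fiber}
\|f-X_rf\|_q\le C_k\,\om_r(f)_q .
\end{equation}
A term of the last sum in \eqref{split} with $m\le\kappa$ is a polynomial whose Legendre indices lie in $\Gamma(\Omega)$. By Lemma \ref{poly}(a) and \eqref{coef}, its $L_q$ norm is at most $CG_q(\Omega)$.

Now let $m>\kappa$. Then $j:=r-m\le\lceil\alpha\rceil-1$. Put $P=X_rY_mf$, a polynomial of degree at most $2r$. On each $\Omega'$, the function $Y_ms$ is a polynomial of degree less than $j$ in $x$. We apply Lemma \ref{poly} first on the cube and then on each $\Omega'$, with part (b) used for fixed $y$:
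\begin{align*}
\|(I-X_j)P\|_q^\tau&\le C\|\nabla_x^jP\|_\tau^\tau
=C\sum_{\Omega'}\lambda\,\|\nabla_x^j(P-Y_ms)\|_{\tau,\Omega'}^\tau\\
&\le C\sum_{\Omega'}\lambda^{1-j\tau}\|P-Y_ms\|_{q,\Omega'}^\tau .
\end{align*}
By \eqref{fiber},
\[
\|P-Y_ms\|_{q,\Omega'}\le C\|X_rf-s\|_{q,\Omega'}\le C_k\,\om_r(f)_q+C\lambda^{-1/p}\eps(\Omega').
\]
The resulting coefficient of $\eps(\Omega')^\tau$ is $C\lambda^{1-j\tau-\tau/p}=C\lambda^{(\alpha-j)\tau}\le C\rho^{k\delta\tau}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}

Write $N=N_\tau(f,\T)$. The left inequality in \eqref{equiv} follows from Lemma \ref{finite}, because $\om_r(f,\Omega)_\tau\le2^r\|f-Q_\Omega\|_{q,\Omega}$. For the right one we distinguish two cases.

\emph{The case $\tau\ge1$.} Here $\alpha<1$, so $\kappa=r-1$. Scale a node $\Omega$ to the unit cube, and let its child be $\Omega'=J\times[0,1]^{n-1}$. On $\Omega'$,
\[
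\psi_{\Omega'}(x_1,y)=\sum_{|\gamma|<r}q_\gamma(x_1)\ell_\gamma(y),
\]
where $q_\gamma$ is the difference of the least squares polynomials of order $r-|\gamma|$ of $f_\gamma$ on $J$ and on $[0,1]$. These univariate projections are bounded from $L_1$ to $L_\infty$, as $|J|\ge1-\rho$. By \eqref{coef} and \eqref{mu},
\[
\|q_\gamma\|_{2,J}\le CE_{r-|\gamma|}(f_\gamma)_1\le C\om_r(f)_1\le C\om_r(f)_\tau .
\]
There are at most $Cn^{r-1}$ terms and they are orthogonal. Lemma \ref{poly}(a) gives $\|\psi_{\Omega'}\|_{p,\Omega'}\le Cn^{(r-1)/2}\om_r(f,\Omega)_\tau$, and we sum over the tree.

\emph{The case $\tau<1$.} Fix $k$ so that $C\rho^{k\delta\tau}\le\frac12$ in Lemma \ref{local}. This $k$ does not depend on $n$. We sum over $\Omega$ and absorb the last term, which is finite by Lemma \ref{finite}. This gives $N^\tau\le C\sum G_q(\Omega)^\tau$.

It remains to lower the exponent from $q$ to $\tau$. Choose $u\in(q,p)$ and $\theta\in(0,1)$ with $1/q=\theta/\tau+(1-\theta)/u$. H\"older's inequality gives $G_q\le G_\tau^\theta G_u^{1-\theta}$. All the differences in $G_u$ annihilate $Q_\Omega$, so $G_u(\Omega)\le C|\Omega|^{1/p}H(f-Q_\Omega,\Omega)_u$. Lemmas \ref{tail} and \ref{finite} therefore give $\sum G_u(\Omega)^\tau\le CN^\tau$. With \eqref{Gtau},
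\[
N^\tau\le C\Big(\sum G_\tau(\Omega)^\tau\Big)^\theta\Big(\sum G_u(\Omega)^\tau\Big)^{1-\theta}
\le C\big(n^{\kappa/2}|f|_\B\big)^{\theta\tau}N^{(1-\theta)\tau}.
\]
Since $N<\infty$, this proves \eqref{equiv}.

\emph{The Jackson estimate.} We follow the usual argument \cite{KP}, \cite{DL}, with Lemma \ref{poly}(a) in place of a uniform bound. Let $\Lambda$ be a finite set of nodes with $\|\psi_\Omega\|_p\le A$, and put $w_\Omega=|\Omega|^{1/p}|\psi_\Omega|/A$. Then $\|w_\Omega\|_{2p,\Omega}\le C$. Let $v(x)$ be the least volume of a node of $\Lambda$ that contains $x$. The volumes of the nodes that contain $x$ grow geometrically. Hence, summing over these nodes and using H\"older's inequality,
\begin{align*}
\Big(\sum|\Omega|^{-1/p}w_\Omega\Big)^p&\le C\sum|\Omega|^{-1}w_\Omega^p\,(|\Omega|/v)^{1/4}\\
&\le C\sum|\Omega|^{-1}w_\Omega^{2p}+C\sum(|\Omega|v)^{-1/2}
\le C\sum|\Omega|^{-1}w_\Omega^{2p}+\frac Cv .
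\end{align*}
As $1/v\le\sum_\Lambda|\Omega|^{-1}\mathbf 1_\Omega$, integration gives $\|\sum_\Lambda|\psi_\Omega|\|_p\le CA(\#\Lambda)^{1/p}$. The wavelets whose rank lies in $(2^lM,2^{l+1}M]$ have norms at most $(2^lM)^{-1/\tau}N$, so together they contribute at most $C(2^lM)^{-\alpha}N$. Summing over $l\ge0$ and using \eqref{equiv} proves \eqref{jack}. \hfill$\blacksquare$

\section{Smoothness analysis over a single box}\label{sec:box}

In this section $\tau$ is any exponent in $(1,\infty)$. The Whitney constant of the cube, which is also that of any box, is
\[
W_r(n)_\tau:=\sup\{E_r(f)_\tau:\ f\in L_\tau([0,1]^n),\ \om_r(f)_\tau\le1\}.
\]
For $r=1$ it is, up to a factor $2$, the best constant with which the classical modulus controls the averaged modulus of \cite{FSA}.

\begin{thm}\label{whitney}
For fixed $r\ge1$ and $1<\tau<\infty$, and for all $n\ge2$,
\[
W_r(n)_\tau\sim
\begin{cases}
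(n/\log n)^{r/\tau},&1<\tau<2,\\
n^{r/2},&2\le\tau<\infty .
\end{cases}
\]
\end{thm}
\begin{IEEEproof}
We may assume that $n$ is large, by \eqref{W} and the trivial bound $W_r(n)_\tau\ge2^{-r}$. The lower bounds are proved in Section \ref{sec:lowW}. For the upper bounds let $\om_r(f)_\tau\le1$.

Let $A_i$ denote averaging over $x_i$, let $D_i=I-A_i$, and let $A_S,D_S$ be the products over $i\in S$. Then $f=\sum_Sf_S$, where $f_S=D_SA_{S^c}f$. Put $f_{\ge r}=\sum_{|S|\ge r}f_S$.

Suppose that $V_1,\dots,V_r$ are linear operators that act on disjoint groups of variables, and that $\|V_jg\|_\tau^\tau\le\int\|\Delta_hg\|_\tau^\tau\,d\nu_j(h)$ for all functions $g$ of the $j$-th group, where $\nu_j$ is a positive measure of mass $|\nu_j|$. Then Fubini's theorem and Lemma \ref{mixed} give
\begin{equation}\label{tensor}
\|V_1\cdots V_rf\|_\tau^\tau\le C|\nu_1|\cdots|\nu_r| .
\end{equation}
By Jensen's inequality,
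\begin{equation}\label{jensen}
\|D_ig\|_\tau^\tau\le\int_{-1}^1\|\Delta_{te_i}g\|_\tau^\tau\,dt ,
\end{equation}
and so $\|D_Sf\|_\tau\le C$ whenever $|S|=r$.

Let $\bar\tau=\min(\tau,2)$ and $1\le m\le r$. We claim that if $g_S=0$ for all $|S|<m$, then
\begin{equation}\label{crude}
\|g\|_\tau\le Cn^{m/\bar\tau}\max_{|S|=m}\|D_Sg\|_\tau .
\end{equation}
Let $g^S$ be the sum of the $g_{S'}$ over the sets $S'$ whose $|S|$ largest elements form $S$. Then $g^\emptyset=g$, and $g^S$ is a conditional expectation of $D_Sg$. For $|S|<m$ we have $g^S=\sum_{i<\min S}g^{S\cup\{i\}}$, with $\min\emptyset=n+1$. The terms are martingale differences for the filtration generated by $x_S,x_1,\dots,x_i$. The inequality $\|\sum d_i\|_\tau\le C(\sum\|d_i\|_\tau^{\bar\tau})^{1/\bar\tau}$ for martingale differences \cite{Bu}, used $m$ times, gives \eqref{crude}.

For $|S|=m<r$, the function $A_{S^c}f$ has modulus at most $1$. By \eqref{W}, it is within $C$ of a polynomial $q_S\in\Pi_{r-1}$ in the variables of $S$. We apply \eqref{crude} to $\sum_{|S|=m}(f_S-D_Sq_S)$ for each $m<r$ and obtain
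\[
E_r(f)_\tau\le\|f_{\ge r}\|_\tau+Cn^{(r-1)/\bar\tau}.
\]
Since $D_Sf_{\ge r}=D_Sf$ for $|S|=r$, estimate \eqref{crude} also gives $\|f_{\ge r}\|_\tau\le Cn^{r/\bar\tau}$. This settles $\tau\ge2$. For $1<\tau<2$, it remains to prove
\begin{equation}\label{gain}
\|f_{\ge r}\|_\tau\le C(n/\log n)^{r/\tau},
\end{equation}
which is done in the Appendix.
\end{IEEEproof}

\section{Examples and lower bounds}\label{sec:ex}

\subsection{Axis-parallel trees}

\begin{thm}\label{lower}
Let $j$ be an integer with $\alpha\le j<r$, and let $n\ge r+2$. There are an axis-parallel tree, all of whose cuts are bisections, and a piecewise polynomial $f$ with $0<|f|_\B<\infty$ and
\[
N_\tau(f,\T)\ge c\,n^{(r-j)/2}|f|_\B .
\]
If $\alpha<j$, then for every $M\ge1$ they can be chosen so that also $\sigma_M(f)\ge c\,n^{(r-j)/2}M^{-\alpha}|f|_\B$.
\end{thm}

Taking $j=\lceil\alpha\rceil$ shows that when $\kappa\ge1$, the factor $n^{\kappa/2}$ is optimal in \eqref{equiv}, and for non-integer $\alpha$ also in \eqref{jack}.

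\begin{IEEEproof}
Let $d=r-j$ and
\[
g_d:=\binom{n-2}{d}^{-1/2}\sum_{S\subset\{3,\dots,n\},\,|S|=d}\ \prod_{i\in S}\ell_1(x_i).
\]
Then $\|g_d\|_2=1$, so $\|g_d\|_u\sim1$ for every fixed $u$. Consider a box $\Omega=J\times J'\times[0,1]^{n-2}$ and put $h'=(h_3,\dots,h_n)$. The polynomial $x_1^jg_d$ has degree $r$. Its difference $\Delta_h^r$ is therefore a constant, of size at most $C|J|^jn^{-d/2}\|h'\|_1^d$, on a set of relative volume at most $\prod_{i\ge3}(1-r|h_i|)_+\le e^{-\|h'\|_1}$. Hence
\begin{equation}\label{small}
\om_r(x_1^jg_d,\Omega)_\tau\le C|J|^jn^{-d/2}.
\end{equation}

Let $m\ge0$ and $L\ge1$. The tree bisects $x_2$ for $m$ generations, then $x_1$ for $L$ generations, and then continues with arbitrary bisections. Let $\varphi$ be the orthogonal projection of $t^j$ onto the piecewise polynomials of degree less than $j$ on the dyadic intervals of length $2^{-L}$. Then $|\varphi(t)-t^j|\le C2^{-jL}$. We take $f=\varphi(x_1)g_d$, which belongs to $\Pi_{r-1}$ on each node of generation $m+L$.

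The sum of $|\Omega|^{\tau/p}$ over generation $l$ is $2^{l\alpha\tau}$. With $S_L=\sum_{l=0}^{L-1}2^{-l(j-\alpha)\tau}$, estimate \eqref{small} gives
\[
|f|_\B^\tau\le C\sum_{l<m+L}2^{l\alpha\tau}\big(2^{-j(l-m)_+}n^{-d/2}+2^{-jL}\big)^\tau
\le C2^{m\alpha\tau}\big(n^{-d\tau/2}S_L+2^{-L(j-\alpha)\tau}\big).
\]
Both for $j>\alpha$ and for $j=\alpha$ we have $2^{-L(j-\alpha)\tau}/S_L\to0$. So for $L$ large enough,
\begin{equation}\label{Bup}
|f|_\B^\tau\le C2^{m\alpha\tau}n^{-d\tau/2}S_L .
\end{equation}

On a node of generation at most $m+L$, the polynomial $Q_\Omega$ is $g_d$ times the least squares polynomial of order $j$ of $t^j$ on $J$. So if $\Omega'$ is obtained from $\Omega$ in one of the $L$ bisections of $x_1$, then $\psi_{\Omega'}$ is $g_d$ times the difference of the monic Legendre polynomials of degree $j$ of $J$ and of its half. This difference is not zero, and scaling gives $\|\psi_{\Omega'}\|_{p,\Omega'}\ge c|J|^j$. Therefore $N_\tau(f,\T)^\tau\ge c2^{m\alpha\tau}S_L$, which with \eqref{Bup} proves the first claim.

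If $j>\alpha$, then $S_L\le C$. Choose $m$ with $2M\le2^m<4M$, so that $|f|_\B\le CM^\alpha n^{-d/2}$. For at least half of the nodes $\Omega$ of generation $m$, no selected wavelet belongs to a proper descendant of $\Omega$. On such a node $f_M\in\Pi_{r-1}$, and so for a child $\Omega'$,
\[
\|f-f_M\|_{p,\Omega}\ge c\|f-Q_\Omega\|_{p,\Omega}\ge c\|\psi_{\Omega'}\|_{p,\Omega'}\ge c .
\]
Thus $\sigma_M(f)\ge c$.
\end{IEEEproof}

\subsection{One oblique cut}

Theorem \ref{main} needs axis-parallel cuts, even for $r=1$. Let $f$ be the indicator of $\{\sum x_i>n/2\}$, and let the first cut be $\sum x_i=n/2$. Then $N_\tau(f,\T)\ge c$, while only the root contributes to $|f|_\B$.

The set $\Omega_0\cap(\Omega_0-h)$ is a box of volume at most $e^{-\|h\|_1}$, and $\Delta_hf$ vanishes unless $\sum x_i$ lies in an interval of length at most $\|h\|_1$. If $\|h\|_1\le n/4$, at least half of the sides of the box have length at least $\frac12$. For a uniform point of the box, $\sum x_i$ then has a log-concave density of variance at least $n/96$, which is therefore bounded by $C/\sqrt n$. For every $h$ we get $\|\Delta_hf\|_\tau^\tau\le Cn^{-1/2}\|h\|_1e^{-\|h\|_1}+e^{-n/4}$. Hence
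\[
N_\tau(f,\T)\ge c\,n^{1/(2\tau)}|f|_\B .
\]
So for general trees, the change of modulus made in \cite{FSA} is necessary.

\subsection{The lower bounds in Theorem \ref{whitney}}\label{sec:lowW}

For $\tau\ge2$ take $f=g_r$. The proof of \eqref{small}, with $j=0$, gives $\om_r(f)_\tau\le Cn^{-r/2}$, while $E_r(f)_\tau\ge E_r(f)_2=1$.

Let $1<\tau<2$. We work on $[-1,1]^n$ with normalized measure, and $n$ is large. Let $k=\lceil12r\log n\rceil$ and choose a prime $P\in[n/(2k),n/k]$, so that $P\ge k$. Label $kP$ of the variables by the points of $\{1,\dots,k\}\times\mathbb F_P$. As in \cite{NW}, the graphs of the polynomials over $\mathbb F_P$ of degree less than $r$ form $P^r$ blocks of size $k$, any two of which share fewer than $r$ points. Put
\[
f=\sum_BY_B,\qquad Y_B=\prod_{i\in B}x_i,\qquad b:=\|Y_B\|_\tau=(1+\tau)^{-k/\tau}.
\]

We first show that the $Y_B$ behave as if they had disjoint supports. Let $\mathbb P_B$ be the probability measure with density $|Y_B|^\tau/b^\tau$. Under it, the variables $-\log|x_i|$, $i\in B$, are independent exponentials of mean $1/(1+\tau)<\frac12$. Hence $|Y_B|\ge e^{-0.6k}$ with probability $1-o(1)$. On the other hand, the mean of $\sum_{B'\ne B}|Y_{B'}|$ is at most $n^r2^{r-k}=o(e^{-0.6k})$. So the event
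\[
Z_B=\Big\{\sum_{B'\ne B}|Y_{B'}|<\tfrac12|Y_B|\Big\}
\]
has $\mathbb P_B(Z_B)\ge\frac12$. These events are disjoint and $|f|\ge|Y_B|/2$ on $Z_B$, which gives $\|f\|_\tau\ge cP^{r/\tau}b$. Since $f$ is orthogonal to $\Pi_{r-1}$, Lemma \ref{poly}(a) yields $E_r(f)_\tau\ge cP^{r/\tau}b$.

We now estimate the modulus. As $f$ is multilinear, $\Delta_h^rf(x)$ is an average, over $t\in[0,r]$, of
\[
r!\sum_{|S|=r}\Big(\prod_{i\in S}h_i\Big)\,\partial_Sf(x+th).
\]
A set $S$ lies in at most one block, so $\partial_Sf$ is zero or a single monomial of norm $(1+\tau)^{r/\tau}b$. The point $x+th$ ranges over a box whose $i$-th side is $[-1,1]$ with end pieces of total length $r|h_i|$ removed. The probability measure with density proportional to $|\partial_Sf|^\tau$ is a product of even densities that are non-decreasing in $|x_i|$. Under each factor, an end piece of length $a$ has mass at least $a/4$. So the box has mass at most $e^{-\|h\|_1/4}$, and
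\[
\|\Delta_h^rf\|_\tau\le C\|h\|_1^re^{-\|h\|_1/(4\tau)}\,b\le Cb .
\]
Therefore $W_r(n)_\tau\ge cP^{r/\tau}\ge c(n/\log n)^{r/\tau}$.

\section{Conclusion}\label{sec:conc}

For balanced axis-parallel trees we found the exact order of the dimensional constant between the classical Besov semi-norm and wavelet sparsity. The indices tabulated in \cite{FSA} all lie below $1$. In that range, piecewise constants give a dimension-free theory with the original modulus, and each additional polynomial degree costs a factor of order $\sqrt n$.

Three questions are not settled here. For integer $\alpha\le r-1$, our upper and lower bounds for the Jackson constant differ by a factor $\sqrt n$, although the constant in \eqref{equiv} is sharp. For oblique trees we have only a lower bound. Finally, Theorem \ref{whitney} does not cover $\tau\le1$.

\appendices
\section{Proof of estimate \eqref{gain}}

Throughout, $1<\tau<2$, $\tau'$ is the conjugate exponent, $\om_r(f)_\tau\le1$ and $n$ is large. We decompose $f_{\ge r}$ according to a time parameter and to dyadic scales. Hypercontractivity gives decay in time, at a cost that grows with the scales. Shifting many coordinates at once gives decay in the scales, which pays for this cost.

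\subsection{An integral representation}

Let $K=\lceil\log n\rceil$. Let $A_i^k$ denote averaging in $x_i$ over the dyadic intervals of length $2^{-k}$, so that $A_i^0=A_i$. Put
\[
d_i^k=A_i^k-A_i^{k-1}\quad(1\le k<K),\qquad d_i^K=I-A_i^{K-1},\qquad
L_i=\sum_{k=1}^Kk\,d_i^k=\sum_{k=0}^{K-1}(I-A_i^k).
\]
Define $P_t=\exp(-t\sum_iL_i)$ and $T_t=\exp(-t\sum_iD_i)$. All these operators commute. For an averaging projection $A$ we have $e^{-t(I-A)}=e^{-t}I+(1-e^{-t})A$. So for $0\le a\le t$, the operator $R=P_tT_{-a}$ is a product $\prod_iR_i$, where $R_i$ acts on $x_i$, contracts every $L_u$ with $u\ge1$, and satisfies $R_iA_i=A_i$. For any product operator we write $R^{[S]}=\prod_{i\notin S}R_i$.

Below, $\bi$ runs over the ordered $r$-tuples of distinct coordinates, $\bk\in\{1,\dots,K\}^r$, $|\bk|=\sum k_j$ and $d_\bi^\bk=\prod_jd_{i_j}^{k_j}$. We claim that
\begin{equation}\label{rep}
f_{\ge r}=\sum_\bk\int_0^\infty w_\bk(t)F_\bk(t)\,dt,\qquad
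F_\bk(t):=\sum_\bi P_t^{[\bi]}d_\bi^\bk f,
\end{equation}
where
\[
0\le w_\bk(t):=\frac{k_1e^{-k_1t}}{(r-1)!}\prod_{j=2}^r(1-e^{-k_jt})\le|\bk|^rt^{r-1}e^{-t}.
\]
It suffices to check this on each of the finitely many joint eigenspaces $\{L_i=\lambda_i,\ 1\le i\le n\}$. Consider independent exponential clocks with rates $\lambda_i$. The multiplier of $\sum_\bk w_\bk(t)F_\bk(t)$ is the density of the time at which the $r$-th clock rings. Its integral is $1$ if at least $r$ rates are positive, and $0$ otherwise. This proves \eqref{rep}.

\subsection{Two lemmas}

\begin{lemma}\label{synth}
Let $\{B_a\}$ be disjoint sets of coordinates. For an $r$-tuple $\ba$ of distinct indices put $D_{(\ba)}=\prod_j(I-A_{B_{a_j}})$. For $s>0$, $1\le u\le2$ and any functions $v_\ba$,
\[
\Big\|\sum_\ba T_sD_{(\ba)}v_\ba\Big\|_u\le Cs^{-r(1-1/u)}\Big(\sum_\ba\|v_\ba\|_u^u\Big)^{1/u}.
\]
\end{lemma}
\begin{IEEEproof}
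Let $U$ be the operator on the left. For $u=1$ its norm is at most $2^r$. For $u=2$, the operator $UU^*=T_{2s}\sum_\ba D_{(\ba)}$ multiplies a component $g_S$ by at most $|S|^re^{-2s|S|}\le Cs^{-r}$. Now apply the Riesz--Thorin theorem.
\end{IEEEproof}

\begin{lemma}\label{block}
Let $B$ be a set of $m$ coordinates, let $1\le k\le K$, and let $V_B^k=\sum_{i\in B}d_i^kA_{B\setminus\{i\}}$. There is a positive measure $\nu$ on $\R^B$, of mass at most $C(1+m^62^{-(\tau-1)k})$, such that for all $g\in L_\tau([0,1]^B)$,
\[
\|V_B^kg\|_\tau^\tau\le\int\|\Delta_hg\|_\tau^\tau\,d\nu(h).
\]
\end{lemma}
\begin{IEEEproof}
We may assume $m\ge1$. We first show that $V=V_B^k$ has norm at most $C$ on $L_\tau$. The functions $g_i=d_i^kA_{B\setminus\{i\}}g$ are independent and have mean zero, so Rosenthal's inequality \cite{Ro} gives
\[
\|Vg\|_{\tau'}\le C\Big(\sum\|g_i\|_2^2\Big)^{1/2}+C\Big(\sum\|g_i\|_{\tau'}^{\tau'}\Big)^{1/\tau'}.
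\]
The map $g\mapsto(g_i)$ has norm at most $2$ from $L_u$ to $\ell_u(L_u)$ for $u=2$ and $u=\infty$, hence for $u=\tau'$. Thus $V$ is bounded on $L_{\tau'}$. It is self-adjoint, so it is bounded on $L_\tau$.

Let $\xi=2^{1-k}$, $\delta=m\xi$ and $v=g-\prod_{i\in B}A_i^{k-1}g$. Then $Vg=Vv$. Call a dyadic cube of side $\xi$ \emph{good} if all its sides, except at most one, lie in $[\delta,1-\delta]$. Let $G$ be the union of the good cubes, with the convention that $G=\emptyset$ if $\delta>\frac12$.

For a good cube $Z$, the set $Z^*=(Z+[-\delta,\delta]^m)\cap[0,1]^m$ has volume at least $\frac12(2\delta)^m$. Also,
\[
\int_Z|v|^\tau\le\frac{2^\tau}{|Z^*|}\int_Z\int_{Z^*}|g(x)-g(z)|^\tau\,dz\,dx .
\]
Summing over the good cubes,
\[
\|\mathbf 1_Gv\|_\tau^\tau\le2^{\tau+1}(2\delta)^{-m}\int_{\|h\|_\infty\le\delta+\xi}\|\Delta_hg\|_\tau^\tau\,dh .
\]
The measure on the right has mass $2^{\tau+1}(1+1/m)^m\le C$. This takes care of $V(\mathbf 1_Gv)$.

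If $\delta\le\frac12$ and $x\notin G$, then for every $i$ some coordinate other than $x_i$ lies outside $[\delta,1-\delta]$. This event has measure at most $2m\delta$. By H\"older's inequality,
\[
\|A_{B\setminus\{i\}}(\mathbf 1_{G^c}v)\|_\tau^\tau\le(2m\delta)^{\tau-1}\|v\|_\tau^\tau ,
\]
and this is trivial if $\delta>\frac12$. Since $\|v\|_\tau\le2\|g-A_Bg\|_\tau\le2\sum_i\|D_ig\|_\tau$, we get
\[
\|V(\mathbf 1_{G^c}v)\|_\tau^\tau\le Cm^{2\tau-1}(m^2\xi)^{\tau-1}\sum_{i\in B}\|D_ig\|_\tau^\tau .
\]
By \eqref{jensen}, this contributes a measure of mass at most $Cm^{4\tau-2}\xi^{\tau-1}\le Cm^62^{-(\tau-1)k}$.
\end{IEEEproof}

From now on $s=\frac12\min(t,1)$, $\Phi(t)=s^{-r/\tau'}n^{r/\tau}$ and $t_0=4/\sqrt n$.

\subsection{Decay in time}

Put $u_\bi=d_\bi^\bk f=d_\bi^\bk D_\bi f$, so that $\|u_\bi\|_\tau\le C$. With $R=P_{t-s}T_{-s}$,
\begin{equation}\label{fact}
F_\bk(t)=e^{s(r+|\bk|)}\sum_\bi T_sD_\bi R^{[\bi]}P_su_\bi .
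\end{equation}
For $t\le t_0$ we have $s|\bk|\le C$, and Lemma \ref{synth} with singleton blocks gives
\begin{equation}\label{early}
\|F_\bk(t)\|_\tau\le C\Phi(t),\qquad t\le t_0 .
\end{equation}

Let $t\ge t_0$. Put $\beta=\frac14(\frac1\tau-\frac12)$ and $Z_\bi=\{|u_\bi|>n^\beta\}$, so that $|Z_\bi|\le Cn^{-\beta}$. We split $u_\bi$ in \eqref{fact} into its parts on and off $Z_\bi$. For the parts off $Z_\bi$ we use Lemma \ref{synth} with $u=2$. Since $s\ge n^{-1/2}$, the corresponding sum over $\bi$ has norm at most
\[
Cs^{-r/2}n^{r/2+\beta}=C\Phi(t)(ns)^{-4r\beta}n^\beta\le C\Phi(t)n^{-\beta}.
\]

For the other parts let $d=\frac\beta4\log n<K$. A function in the spectral subspace $\{\sum L_i\le d\}$ is a Walsh polynomial of degree at most $d$ in the binary digits of the variables. By Bonami's inequality \cite{Bo}, it satisfies $\|g\|_4\le3^{d/2}\|g\|_2$. On the complementary subspace, $P_s$ has $L_2$ norm at most $e^{-sd}$. Hence
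\[
\|P_s\mathbf 1_{Z_\bi}\|_{L_2\to L_2}=\|\mathbf 1_{Z_\bi}P_s\|_{L_2\to L_2}
\le|Z_\bi|^{1/4}3^{d/2}+e^{-sd}\le Cn^{-\beta s/10}.
\]
This operator contracts $L_1$, so by interpolation its norm on $L_\tau$ is at most $Cn^{-cs}$. Lemma \ref{synth} with $u=\tau$ now gives
\begin{equation}\label{time}
\|F_\bk(t)\|_\tau\le Ce^{|\bk|}n^{-cs}\Phi(t),\qquad t\ge t_0 .
\end{equation}

\subsection{Decay in the scales}

Let $\eta=(\tau-1)/6$ and $N_j=\lceil n2^{-\eta k_j}\rceil\ge\sqrt n$. Color the coordinates independently with the colors $(j,a)$, where $1\le j\le r$ and $1\le a\le N_j$, giving $(j,a)$ probability $1/(rN_j)$. Let $B_{j,a}$ be the color classes. For $\ba=(a_1,\dots,a_r)$ put
\[
B_\ba=\bigcup_jB_{j,a_j},\qquad
V_\ba=\prod_jV_{B_{j,a_j}}^{k_j}=\sum_{\bi:\ i_j\in B_{j,a_j}}d_\bi^\bk A_{B_\ba\setminus\bi}.
\]
The size of $B_{j,a}$ is binomial with mean at most $2^{\eta k_j}$, so $\mathbb E|B_{j,a}|^{6r}\le C2^{r(\tau-1)k_j}$. Lemma \ref{block}, estimate \eqref{tensor} and H\"older's inequality give
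\[
\mathbb E\|V_\ba f\|_\tau^\tau\le C\,\mathbb E\prod_j\big(1+|B_{j,a_j}|^62^{-(\tau-1)k_j}\big)\le C .
\]

Define $\sigma$ by $1-e^{-\sigma}=\sum_j(rN_j)^{-1}\le n^{-1/2}$. For $t\ge t_0$ we have $s+\sigma\le t$, so $R=P_tT_{-s-\sigma}$ is a product of contractions. We claim that
\begin{equation}\label{color}
F_\bk(t)=r^re^{rs}\,\mathbb E\sum_\ba T_sR^{[B_\ba]}V_\ba f .
\end{equation}
Indeed, on the term of $V_\ba$ indexed by $\bi$, the operator $e^{rs}T_sR^{[B_\ba]}$ acts as $(T_sR)^{[\bi]}$. This term is present with probability $\prod_j(rN_j)^{-1}$. Given that it is present, each of the other coordinates lies in $B_\ba$ independently with probability $1-e^{-\sigma}$, so the conditional mean of $A_{B_\ba\setminus\bi}$ is $T_\sigma^{[\bi]}$. Since $T_sRT_\sigma=P_t$ and there are $\prod_jN_j$ tuples $\ba$, we obtain \eqref{color}.

The function $R^{[B_\ba]}V_\ba f$ is fixed by each $I-A_{B_{j,a_j}}$. So Lemma \ref{synth} applies to every coloring, and
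\begin{equation}\label{scale}
\|F_\bk(t)\|_\tau\le Cs^{-r/\tau'}\Big(\prod_jN_j\Big)^{1/\tau}\le C2^{-\eta|\bk|/\tau}\Phi(t),\qquad t\ge t_0 .
\end{equation}

\subsection{End of the proof}

A weighted geometric mean of \eqref{time} and \eqref{scale}, with a small fixed weight on the former, gives
\[
\|F_\bk(t)\|_\tau\le Ce^{-c|\bk|}n^{-cs}\Phi(t),\qquad t\ge t_0 .
\]
We insert this and \eqref{early} into \eqref{rep}. Since $r-r/\tau'=r/\tau$ and $\sum_\bk|\bk|^re^{-c|\bk|}\le C$,
\[
\|f_{\ge r}\|_\tau\le Cn^{r/\tau}\Big(K^{2r}t_0^{r/\tau}+\int_0^1t^{r/\tau-1}n^{-ct/2}\,dt+n^{-c/2}\Big)
\le C\Big(\frac n{\log n}\Big)^{r/\tau}.
\]
This proves \eqref{gain} and completes the proof of Theorem \ref{whitney}. \hfill$\blacksquare$

\end{document}
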